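# Black-Box Audits of Approximate Model Counts Need Quadratically Many Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditable approximate model counter returns an estimate together with a certificate, which an auditor checks using a $\Sigma_2^P$ oracle. Meel, Chakraborty and Akshay asked how few variables the auditor's query can have for a formula on $n$ variables. They proposed that a more powerful counter can reduce this number to $O(n\log n)$.

We determine the answer for black-box auditors, which use the formula only by evaluating copies of it. For approximation factor $2\le k\le 2^{n/50}$, the optimal number of variables is $\Theta(n^2/\log k)$. The lower bound holds however powerful the counter is. It allows certificates of length $2^{n/100}$ and up to $2^{n/100}$ adaptive queries, each with up to $2^{n/100}$ copies of the formula. The upper bound is attained by a deterministic counter with a $\Sigma_2^P$ oracle, and by a randomized counter with an NP oracle.

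Consequently, every black-box proof of Stockmeyer's theorem needs queries with $\Omega(n^2)$ variables. The proposed $O(n\log n)$ audit, which rests on an exchange of quantifiers, has no black-box repair with a $\Sigma_2^P$ oracle. We also obtain a tight $N^{\Theta(\log N)}$ size bound for OR-AND-OR circuits that accept $N$-bit inputs of weight at most $w$ and reject those of weight at least $2w$, where $w=N^{1/10}/10$. The main tool is a one-sided switching lemma for sparse sets.

## 1 Introduction

A user of an approximate model counter cannot tell from the output whether the tool has worked. A certificate helps only if checking it is feasible. When the check is handed to a QBF solver, a basic measure of its cost is the number of quantified variables.

Stockmeyer [16], building on Sipser's use of hashing [15], showed that the number of solutions of a formula $F$ on $n$ variables can be approximated within any constant factor in deterministic polynomial time with a $\Sigma_2^P$ oracle. The queries of his algorithm have at least quadratically many variables. Meel, Chakraborty and Akshay [11] introduced *audit complexity*, the number of variables in the $\Sigma_2^P$ query that checks a certificate. They gave the bound $O(n^2\log^2 n)$ for Stockmeyer's algorithm, and the bounds $O(n^2)$ and $O(n\log n)$ for two counters that use a $\Sigma_3^P$ oracle. They concluded that the power of the counter can be traded against audit complexity.

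Three questions follow. (a) What is the least possible audit complexity? (b) Does it depend on the power of the counter? (c) Is the quadratic blow-up in Stockmeyer's theorem necessary?

We answer all three for *black-box* algorithms. Such an algorithm may place copies of $F$ in its queries in any way, but it does not inspect the description of $F$, and its resources are bounded in terms of $n$. The algorithms of [2, 11, 16] are of this kind. Some restriction is needed at present: if $\mathsf P=\mathsf{NP}$, a polynomial-time auditor needs no oracle at all.

Our contributions are as follows.

1. **A quadratic lower bound** (Theorem 5.2). For $k\le 2^{n/50}$, every black-box auditor for factor $k$ needs a query with $\Omega(n^2/\log 2k)$ variables. The certificate length, the number of calls and the number of copies of $F$ per query may each be as large as $2^{n/100}$. The bound applies to the universally quantified variables alone.

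2. **A matching upper bound** (Theorem 3.3). For $2\le k\le 2^{n/50}$, one query with $O(n^2/\log k)$ variables suffices. Certificates can be computed deterministically with a $\Sigma_2^P$ oracle, or with high probability with an NP oracle. Further power for the counter therefore saves at most a constant factor in a black-box audit.

3. **A correction** (Section 3.2). The $O(n\log n)$ audit of [11] is black-box, so it conflicts with our lower bound. We locate the error. The condition that its analysis uses has three quantifier blocks rather than two.

4. **Consequences beyond auditing** (Section 6). Black-box deterministic polynomial-time counters with a $\Sigma_2^P$ oracle need queries with $\Theta(n^2)$ variables for constant factors. Recognizing sets of size at most $w=N^{1/10}/10$, as against at least $2w$, takes OR-AND-OR circuits of size $N^{\Theta(\log N)}$. Relative to an oracle, quasilinear Arthur–Merlin time is not contained in subquadratic $\Pi_3$ time.

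The closest earlier lower bound is due to Viola [18]. He showed that black-box simulations of probabilistic time by $\Sigma_2$ time need quadratic overhead, whereas $\Sigma_3$ time needs only polylogarithmic overhead. A certificate followed by a $\forall\exists$ check is already a $\Sigma_3$ computation, so his bound does not apply to audits. Moreover, his hard problem, approximate majority, has depth-three circuits of polynomial size [1]; see [5] for polynomial lower bounds. We need a superpolynomial size bound, and we obtain it from relative error on sparse sets.

The oracle separations of Santha [14] and of Böhler, Glaßer and Meister [3] explain why a black-box auditor cannot certify *lower* bounds on a count with only an NP oracle. In our setting the expensive part turns out to be the *upper* bound. Other lower bounds for approximate counting concern the number of NP or SAT calls [4, 16], rather than their size. Tan et al. [17] certify runs of a randomized counter with a probabilistic guarantee that relies on trusted random bits, which is a different notion of audit.

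Our proof uses an encoding argument in the style of Razborov's proof [13] of Håstad's switching lemma [8] and of the satisfiability coding lemma [12]. Paying for the name of a formula once per block of encoded variables is an idea from multi-switching lemmas [9]. Like the top-down arguments of [7, 10], we analyze a single subcircuit below the output gate. The new ingredients are Lemma 4.1 and its iteration in Theorem 5.1. The upper bound is a simple adaptation of [2] and [11].

Section 2 defines the model. Section 3 presents the upper bound and examines the audit of [11]. Sections 4 and 5 prove the lower bound, Section 6 derives its consequences, and Section 7 concludes.

## 2 Preliminaries

Logarithms are to base two. Let $U=\{0,1\}^n$ and $N=2^n$, and let $sol(F)\subseteq U$ be the set of solutions of $F$. Every subset of $U$ is $sol(F)$ for some $F$. A number $c$ is a *$k$-approximation* if $|sol(F)|/k\le c\le k\,|sol(F)|$. We write $\mu_p$ for the distribution on subsets of $U$ that includes each element independently with probability $p$.

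**DNFs on sets.** A *term* is a pair $(P,Q)$ of disjoint subsets of $U$, and its *width* is $|P|+|Q|$. A set $S$ satisfies the term if $P\subseteq S$ and $Q\cap S=\emptyset$. A *DNF* $D$ is a collection of terms, and $D(S)=1$ if $S$ satisfies one of them. Its width is the largest width of a term. We never bound the number of terms. The word "first" refers to fixed orderings of elements, terms, sets and DNFs.

**Hash functions.** For $0\le m\le n$, let $\mathcal H(n,m,t)$ consist of the maps that evaluate a polynomial of degree less than $t$ over $GF(2^n)$ and keep the first $m$ bits. This family is $t$-wise independent, and a member is described by $tn$ bits.

### 2.1 Black-Box Audit Complexity

A *query* is a sentence $\exists\boldsymbol x\,\forall\boldsymbol y\;G^F(\boldsymbol x,\boldsymbol y)$, where $G^F$ is a Boolean circuit that may contain gates evaluating $F$. A $\forall\exists$ sentence is queried through its negation. NP calls and plain evaluations of $F$ are special cases. As in [11], we count only the quantified variables $\boldsymbol x,\boldsymbol y$, and not the gates of $G^F$.

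The oracle's answer establishes either the query or its negation $\forall\boldsymbol x\,\exists\boldsymbol y\,\neg G^F$. The *universal variables* of the call are those that are universally quantified in the established sentence: $\boldsymbol y$ after the answer True, and $\boldsymbol x$ after the answer False.

**Definition 2.1.** A *black-box auditor for factor $k$* is a deterministic algorithm that receives $n$ and a string encoding an estimate and a certificate. It accesses $F$ only through adaptively chosen queries, and then accepts or rejects. For every $F$ we require:

- *Completeness:* some string is accepted.
- *Soundness:* the estimate in every accepted string is a $k$-approximation.

The auditor has *budget* $B$ if the string has length at most $B$, at most $B$ calls are made, and each query has at most $B$ variables and at most $B$ $F$-gates. Its *audit complexity* is the largest number of variables in a query. Its *universal audit complexity* is the largest number of universal variables in a call of an accepting run.

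Universal audit complexity is at most audit complexity. A polynomial-time auditor has polynomial budget. The definition places no limit on the counter that produces the string.

**Lemma 2.2.** Suppose an auditor has budget $B\ge1$ and universal audit complexity $r$. There is a family of at most $2^{4B^2}$ pairs $(c,\Phi)$ with the following properties. Each $\Phi$ is a conjunction of at most $B2^r$ DNFs of width at most $B$. The auditor accepts the estimate $c$ for $F$ with some certificate if and only if $\Phi(sol(F))=1$ for some pair $(c,\Phi)$.

*Proof.* A *transcript* consists of the input string, the oracle's answers, and a witness $\boldsymbol x$ for each answer True. The string and the answers determine the queries. There are at most $2^{B+1}2^B2^{B^2}\le 2^{4B^2}$ transcripts. For each transcript that occurs in some accepting run, let $c$ be its estimate, and let $\Phi(S)$ state that its answers and witnesses are correct when $sol(F)=S$.

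For fixed $\boldsymbol x,\boldsymbol y$, the value $G^F(\boldsymbol x,\boldsymbol y)$ is computed by a decision tree that makes at most $B$ membership queries to $S$. Hence it and its negation are DNFs of width at most $B$. An answer True with witness $\boldsymbol x$ contributes one such DNF for each $\boldsymbol y$. An answer False contributes the DNF $\bigvee_{\boldsymbol y}\neg G^F(\boldsymbol x,\boldsymbol y)$ for each $\boldsymbol x$. In both cases there are at most $2^r$ of them. ∎

## 3 A Quadratic Counter and its Audit

Assume for now that $128\le k\le 2^{n/50}$, and put
$$g=\left\lfloor\frac{\log k-5}{2}\right\rfloor\ge1,\qquad t=\left\lceil\frac{n+1}{g}\right\rceil\ge 2 .$$
For $h\in\mathcal H(n,m,t)$ and $\boldsymbol y=(y_1,\dots,y_t)\in U^t$, let $\mathsf{Crowd}_m(h,\boldsymbol y)$ state that $y_1,\dots,y_t$ are distinct solutions of $F$ with the same hash value. Following [2], we look for a hash function with no crowded cell:
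$$\varphi_m:=\exists h\;\forall\boldsymbol y\;\neg\mathsf{Crowd}_m(h,\boldsymbol y).$$

**Claim 3.1 (Necessary).** If $\varphi_m$ is true, then $|sol(F)|<t2^m$.

*Proof.* Each of the $2^m$ cells contains fewer than $t$ solutions. ∎

**Lemma 3.2 (Sufficient).** If $|sol(F)|\le t2^{m-g-2}$, then a random $h\in\mathcal H(n,m,t)$ is a witness for $\varphi_m$ with probability at least $1/2$.

*Proof.* By $t$-wise independence, the probability of failure is at most
$$\binom{|sol(F)|}{t}2^{-m(t-1)}\le 2^m\left(\frac{e\,|sol(F)|}{t2^m}\right)^t\le 2^{m-gt}\le\frac12 .\qquad∎$$

> **Algorithm 1: CrowdCounter$(F)$**
>
> 1. For $m=0,1,\dots,n$, search for a witness $h$ of $\varphi_m$. Stop at the first success and set $v=m$. At $m=n$, use the witness $h(y)=y$.
> 2. If $v=0$, there are fewer than $t$ solutions. List them using NP calls, and return their number with the list as certificate.
> 3. Otherwise return the estimate $t2^v$ with certificate $(v,h)$.

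The search in line 1 has two implementations. The deterministic one uses prefix search with a $\Sigma_2^P$ oracle. The randomized one draws $n$ hash functions and tests each with one NP call.

### 3.1 Auditing CrowdCounter

As in the audit of Stockmeyer's algorithm in [11], we check one True answer and one False answer.

> **Algorithm 2: CrowdAudit**
>
> 1. If the certificate is a set $L$, accept if and only if the estimate is $|L|$ and $\forall y\,(F(y)\leftrightarrow y\in L)$.
> 2. If the certificate is $(v,h)$ with $1\le v\le n$, put $v'=\max(0,v-g-3)$. Accept if and only if the estimate is $t2^v$ and
> $$\forall h'\,\forall\boldsymbol y\;\exists\boldsymbol z\;\big(\neg\mathsf{Crowd}_v(h,\boldsymbol y)\wedge\mathsf{Crowd}_{v'}(h',\boldsymbol z)\big).$$

**Theorem 3.3.** For $2\le k\le2^{n/50}$, there is a polynomial-time black-box auditor for factor $k$ that makes one call, with $O(n^2/\log k)$ variables. An accepted string can be computed in polynomial time deterministically with a $\Sigma_2^P$ oracle, or with probability at least $1-2^{-n}$ with an NP oracle. The queries of both counters have $O(n^2/\log k)$ variables. For each fixed $k>1$, the same statements hold with $O(n^2)$ variables.

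*Proof.* Let $k\ge128$. Every query has at most $3tn=O(n^2/\log k)$ variables. Line 1 of the audit accepts only the exact count, and it accepts the counter's output when $v=0$.

Suppose line 2 accepts. Then $\varphi_v$ is true and $\varphi_{v'}$ is false. Claim 3.1 and Lemma 3.2 give
$$t2^{v-2g-5}\le t2^{v'-g-2}<|sol(F)|<t2^v .$$
Since $2^{2g+5}\le k$, the audit is sound.

For completeness, let $m^*\ge0$ be least with $|sol(F)|\le t2^{m^*-g-2}$. By Lemma 3.2, the deterministic search gives $v\le m^*$, and the randomized search does so with probability at least $1-2^{-n}$. If $1\le v\le m^*$, then $|sol(F)|>t2^{v-g-3}$. Also $|sol(F)|\ge t$, because the search failed at $m=0$, where all hash functions coincide. Thus $|sol(F)|\ge t2^{v'}$, so $\varphi_{v'}$ is false by Claim 3.1, and the audit accepts.

For $k<128$, apply the construction for factor $128$ to the conjunction of $b=\lceil7/\log k\rceil$ copies of $F$ on disjoint variables. An accepted estimate $c$ satisfies $|sol(F)|^b\le c\le128\,|sol(F)|^b$, so $\lfloor c^{1/b}\rfloor$ is a $k$-approximation. ∎

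### 3.2 The Proposed $O(n\log n)$ Audit

Theorem 5.5 of [11] (we refer to the arXiv version) certifies upper bounds on the count through the sentence
$$\exists h_1\cdots\exists h_m\;\forall z_1\,\forall z_2\;\bigvee_{i=1}^m\Big(F(z_1)\wedge h_i(z_1)=h_i(z_2)\rightarrow\neg F(z_2)\Big),\tag{1}$$
where the $h_i$ come from a pairwise independent family with $m$ output bits. The restriction $z_1\ne z_2$ is evidently intended, since otherwise (1) is false for every satisfiable $F$. Claim 3.1 of [11] asserts that (1) implies $|sol(F)|\le m2^m$.

**Proposition 3.4.** With the restriction $z_1\neq z_2$, sentence (1) is true for every $F$ whenever $m^2\ge2n$.

*Proof.* Choose the $h_i$ independently at random. The probability that some two distinct points collide under all of them is at most $\binom N2 2^{-m^2}<1$. ∎

The claim therefore fails for a tautology with $m=\lceil\sqrt{2n}\rceil$ and $n$ large. Its proof uses a different condition, namely that each solution is isolated by some $h_i$. That condition has the prefix $\forall z_1\exists i\,\forall z_2$. With this prefix, the analysis of [11] gives an audit with $O(n\log n)$ variables that calls a $\Sigma_3^P$ oracle. The direct conversion to a $\Sigma_2^P$ query takes a separate copy of $z_2$ for each $i$, which restores the quadratic cost. The next two sections show that no black-box method avoids this cost.

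## 4 A One-Sided Switching Lemma

Consider a conjunction $\Phi$ from Lemma 2.2 that rejects all large sets. A large random set $V$ violates one of its DNFs. We would like this violation to persist, with noticeable probability, in a random subset of $V$.

One might expect $r$ universal variables to name only about $r/n$ solutions, so that keeping those solutions preserves the violation. This is false. Fix a cell $\Gamma\subseteq U$ and a string $u\in U$, and consider the DNF

> there are distinct $z_1,\dots,z_{m-1}\in S\cap\Gamma$ such that $u\oplus z_1\oplus\dots\oplus z_{m-1}\notin S$.

It is violated if $S\cap\Gamma$ consists of exactly $m$ elements with sum $u$. Deleting any one of them satisfies it. Thus the $n$ bits of $u$ commit to $m$ solutions at once.

In this example, however, deleting *two* of the elements makes the DNF false on all further subsets. The next lemma shows that this behavior is general. Either the violation can be secured by keeping a few elements and deleting a few others, or part of $V$ has a short description given the rest.

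**Lemma 4.1.** Let $D$ be a DNF of width at most $q$, where $q\ge1$, and let $s\ge1$ be an integer. There are families $\mathcal L_D(Y)$, one for each $Y\subseteq U$, of size at most $(4sq\sqrt N)^s$, such that every $V\subseteq U$ with $D(V)=0$ satisfies one of the following.

- **(a)** There are disjoint $A,R\subseteq V$ with $|A|+|R|<s$ such that $D(Z)=0$ whenever $A\subseteq Z\subseteq V\setminus R$.
- **(b)** There is $X\subseteq V$ with $|X|=s$ and $X\in\mathcal L_D(V\setminus X)$.

*Proof.* A *state* is a pair $(W,A)$ with $A\subseteq W\subseteq U$ such that
$$D(W)=0\qquad\text{and}\qquad D(W\setminus E)=1\ \text{ for every nonempty }E\subseteq A.\tag{2}$$
A term $(P,Q)$ of $D$ is *live* at $(W,A)$ if $P\subseteq W$ and $Q\cap A=\emptyset$.

**The procedure.** Start at the state $(V,\emptyset)$ and perform up to $s$ steps. If no term is live, stop. Otherwise let $(P,Q)$ be the first live term. Since $D(W)=0$ and $P\subseteq W$, the set $Q\cap W$ is nonempty. Let $y$ be its first element, and note that $y\notin A$. Make one of two moves.

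- *Push.* If $D(W\setminus(E\cup\{y\}))=1$ for all $E\subseteq A$, move to $(W,\;A\cup\{y\})$.
- *Pop.* Otherwise take the first inclusion-maximal $E\subseteq A$, possibly empty, with $D(W\setminus(E\cup\{y\}))=0$. Move to $(W\setminus(E\cup\{y\}),\;A\setminus E)$.

A push preserves (2) by its defining condition, and a pop preserves (2) by the maximality of $E$. In both moves, $W\setminus A$ loses exactly the element $y$. Hence after $j$ steps we have $|A|+|V\setminus W|=j$.

Suppose the procedure stops after fewer than $s$ steps. A term satisfied by a set $Z$ with $A\subseteq Z\subseteq W$ would be live. So (a) holds with $R=V\setminus W$.

Otherwise the run visits states $(W_0,A_0),\dots,(W_s,A_s)$, where $W_0=V$. Put $Y=W_s\setminus A_s$ and $X=V\setminus Y$, so that $|X|=s$. Define $\mathcal L_D(Y)$ to be the family of all sets $X$ that arise together with $Y$ in this way, over all starting sets $V$. Then (b) holds. It remains to count the runs that end with a given $Y$.

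**Recovering erased elements.** We use the following observation.

> $(*)$ Let $(W,A)$ be a state and $E\subseteq A$. Given only $W\setminus E$ and $|E|$, there are at most $q^{|E|}$ possibilities for $E$.

Indeed, if $E\neq\emptyset$, then $W\setminus E$ satisfies some term by (2). Let $(P,Q)$ be the first such term. Since $W$ does not satisfy it, $Q$ meets $E$. Specify an element of $Q\cap E$, in at most $q$ ways, restore it, and repeat with the rest of $E$.

**Counting runs.** Put $d_j=1+|A_{j-1}|-|A_j|$. Thus $d_j=0$ for a push and $d_j=1+|E|$ for a pop, and
$$|A_s|+\sum_{j=1}^s d_j=s.\tag{3}$$
There are at most $\binom{2s}{s}\le4^s$ such sequences $(d_j)$. Fix one. By $(*)$, the set $Y$ leaves at most $q^{|A_s|}$ possibilities for $(W_s,A_s)$. We now undo the steps in reverse order. Suppose $(W_j,A_j)$ is known.

- If $d_j=0$, the pushed element belongs to $A_j$. There are at most $s$ choices.
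- If $d_j=1$, then $A_{j-1}=A_j$ and $W_{j-1}=W_j\cup\{y\}$. The term $(P,Q)$ used in step $j$ has $y\in Q$, so $y\notin P$, and it is still live at $(W_j,A_j)$. Every term live at $(W_j,A_j)$ was also live before the step. Hence $(P,Q)$ is the first live term at $(W_j,A_j)$, and there are at most $q$ choices for $y$.
- If $d_j\ge2$, specify $y$ outright, in at most $N$ ways. This reveals $W_j\cup\{y\}=W_{j-1}\setminus E$. By $(*)$, there are at most $q^{d_j-1}$ choices for $E$.

In each case the choices determine $(W_{j-1},A_{j-1})$. By (3), the total exponent of $q$ is at most $s$, and the third case occurs at most $s/2$ times. Therefore $|\mathcal L_D(Y)|\le4^ss^sq^sN^{s/2}$. ∎

In case (b), each element of $X$ costs roughly $n/2$ bits to describe when $s$ and $q$ are small. An element of a random set of density $N^{-9/10}$ carries about $9n/10$ bits. The difference will pay for the name of the violated DNF.

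## 5 The Lower Bound on Audit Complexity

For the rest of the paper, let $K=N^{1/10}$ and $p=K/N$. We show that a short conjunction of DNFs that rejects all large sets also rejects almost all small sets.

**Theorem 5.1.** The following holds for all $n$ larger than an absolute constant. Let $0<\theta\le1/20$, and let $s\ge1$ be an integer with $\theta^s\ge N^{-1/20}$. Let $\Phi$ be a conjunction of at most $N^{s/10}$ DNFs of width at most $N^{1/20}$, such that $\Phi(W)=0$ whenever $|W|\ge K/2$. Then
$$\Pr_{S\sim\mu_{\theta p}}[\Phi(S)=1]\le\exp(-N^{1/25}).$$

*Proof.* The hypotheses imply $s\le n$. Put $M=\lfloor K/(4s)\rfloor$, so that $K/8\le sM\le K/4$.

Draw $T\sim\mu_p$. Independently, give each element of $U$ a coin that equals $1$ with probability $\theta$. Let $S$ consist of the elements of $T$ whose coin is $1$. Then $S\sim\mu_{\theta p}$.

**The process.** If $|T|\ge3K/4$, we inspect coins in $M$ rounds, with exactly $s$ coins per round. After round $i$, let $V_i$ be the set of uninspected elements of $T$, and let $C_i$ be the set of inspected elements whose coin is $1$. Thus $V_0=T$, $C_0=\emptyset$, and $S=C_i\cup(S\cap V_i)$.

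At the start of round $i$ we have $|V_{i-1}|\ge K/2+s$, so $\Phi(C_{i-1}\cup V_{i-1})=0$. Take the first DNF $D$ of $\Phi$ that is false on this set, and define
$$D_i(Z)=D(C_{i-1}\cup Z).$$
This is a DNF of width at most $N^{1/20}$, determined by $D$ and $C_{i-1}$. Apply Lemma 4.1 to $D_i$ and $V_{i-1}$.

- If its procedure gives (a), call the round *short*. Let $X_i$ be the first $s$-element subset of $V_{i-1}$ that contains $A\cup R$.
- Otherwise call the round *long*, and let $X_i$ be the set $X$ from (b).

Inspect the coins of $X_i$. Set $V_i=V_{i-1}\setminus X_i$ and $C_i=C_{i-1}\cup(X_i\cap S)$. In a long round we have $X_i\in\mathcal L_{D_i}(V_i)$.

A short round *refutes* if the coins of $A$ are all $1$ and the coins of $R$ are all $0$. In that case $A\subseteq S\cap V_{i-1}\subseteq V_{i-1}\setminus R$. Hence $D(S)=D_i(S\cap V_{i-1})=0$, and so $\Phi(S)=0$.

Consequently, $\Phi(S)=1$ implies one of the following events, the last three of which include the condition $|T|\ge 3K/4$.

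1. $|T|<3K/4$.
2. $|C_M|>sM/10$.
3. More than $M/10$ rounds are short, and none of them refutes.
4. $|C_M|\le sM/10$, and at most $M/10$ rounds are short.

**Events 1–3.** By the Chernoff bound, event 1 has probability at most $e^{-K/32}$.

Now condition on $T$. All choices in round $i$ are determined by $T$ and the coins inspected earlier, and no coin is inspected twice. The $sM$ inspected coins are therefore independent, each with mean $\theta\le1/20$. By Hoeffding's inequality, event 2 has probability at most $e^{-sM/200}$.

Given the past, a short round refutes with probability $\theta^{|A|}(1-\theta)^{|R|}\ge\theta^s$. Hence event 3 has probability at most $(1-\theta^s)^{M/10}\le e^{-\theta^sM/10}$.

**Event 4.** Call $T$ *compressible* if event 4 occurs for some outcome of the coins. For each compressible $T$, fix such an outcome and let $Y(T)=V_M$. Then $Y(T)\subseteq T$ and $|T\setminus Y(T)|=sM$. Given $Y$, we describe any compressible $T$ with $Y(T)=Y$ as follows.

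First specify which rounds are short, in at most $2^M\le 2^{sM}$ ways.

Next specify $C_1,\dots,C_M$. The sizes $|C_i\setminus C_{i-1}|$ can be chosen in at most $(s+1)^M\le2^{sM}$ ways, and the elements in at most $N^{sM/10}$ ways.

Finally, for $i=M,\dots,1$, specify $X_i$ given $V_i$, which determines $V_{i-1}=V_i\cup X_i$.

- In a short round, list $X_i$ outright. All short rounds together contribute a factor of at most $N^{sM/10}$.
- In a long round, name the DNF $D$, in at most $N^{s/10}$ ways. Since $C_{i-1}$ is known, this determines $D_i$. Then choose $X_i$ from $\mathcal L_{D_i}(V_i)$, in at most $(4sN^{1/20+1/2})^s$ ways.

This recovers $V_0=T$. The number of descriptions is at most
$$\left(16s\,N^{\frac1{10}+\frac1{10}+\frac1{10}+\frac1{20}+\frac12}\right)^{sM}=\left(16s\,N^{17/20}\right)^{sM}.$$
Moreover $\mu_p(T)=\big(\tfrac p{1-p}\big)^{sM}\mu_p(Y(T))\le(2N^{-9/10})^{sM}\mu_p(Y(T))$. Summing over $Y$ gives
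$$\Pr[T\text{ is compressible}]\le\left(32s\,N^{-1/20}\right)^{sM}\sum_Y\mu_p(Y)\le2^{-sM}.$$

**Conclusion.** We have $sM\ge N^{1/10}/8$ and $\theta^sM\ge N^{1/20}/(8n)$. For large $n$, the four probabilities therefore sum to at most
$$4\exp\!\big(-N^{1/20}/(80n)\big)\le\exp(-N^{1/25}).\qquad∎$$

We can now prove the main result.

**Theorem 5.2.** Let $n$ be larger than an absolute constant, and let $1\le k\le2^{n/50}$. Every black-box auditor for factor $k$ with budget $2^{n/100}$ has universal audit complexity, and hence audit complexity, at least
$$\frac{n^2}{2500\,\log(2k)} .$$

*Proof.* Let $B=2^{n/100}$, and let $r$ be the universal audit complexity. Put
$$\theta=\frac1{20k^2},\qquad s=\left\lfloor\frac n{20\log(1/\theta)}\right\rfloor .$$
Then $\theta^s\ge N^{-1/20}$. Also $s\ge1$, because $\log(1/\theta)\le5+n/25\le n/20$. Since $\log(1/\theta)\le5\log(2k)$, it follows that $s\ge n/(200\log(2k))$.

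Call $S$ *small* if $|S|\le2\theta K$. By Markov's inequality, $S\sim\mu_{\theta p}$ is small with probability at least $1/2$. Among the pairs $(c,\Phi)$ of Lemma 2.2, keep those with $c\le2k\theta K$. Every small set has an accepted $k$-approximation, so it satisfies one of the retained $\Phi$. By soundness, a set satisfying a retained $\Phi$ has size at most $kc\le K/10$.

Suppose that $B2^r\le N^{s/10}$. Then Theorem 5.1 applies to every retained $\Phi$, and a union bound gives
$$\frac12\le2^{4B^2}\exp(-N^{1/25})=2^{4N^{1/50}}\exp(-N^{1/25}).$$
This is false for large $n$. Hence
$$r>\frac{sn}{10}-\frac n{100}\ge\frac{9sn}{100}\ge\frac{n^2}{2500\log(2k)}.\qquad∎$$

Combining Theorems 3.3 and 5.2, we obtain:

**Corollary 5.3.** The optimal audit complexity of polynomial-time black-box auditors is $\Theta(n^2/\log k)$ for $2\le k\le2^{n/50}$, and $\Theta(n^2)$ for each fixed $k>1$. This holds whether the counter is computationally unbounded, runs in deterministic polynomial time with a $\Sigma_2^P$ oracle, or runs in randomized polynomial time with an NP oracle.

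## 6 Consequences Beyond Auditing

### 6.1 Stockmeyer's Theorem

**Corollary 6.1.** Let $2\le k\le2^{n/50}$. Every deterministic polynomial-time black-box algorithm that computes a $k$-approximation with a $\Sigma_2^P$ oracle makes, for some $F$, a query with $\Omega(n^2/\log k)$ variables. This is optimal up to a constant factor.

*Proof.* Such an algorithm yields an auditor, which reruns it and compares the result with the claimed estimate. Apply Theorem 5.2. Optimality follows from Theorem 3.3. ∎

The lower bound also holds for polynomial-time randomized black-box counters that never return an incorrect estimate but may report failure with probability less than one. Their random bits serve as the certificate.

### 6.2 Depth-Three Circuits

Let $w=N^{1/10}/10$. The problem $\mathsf{Small}_N$ is to accept all $N$-bit strings of weight at most $w$ and reject all those of weight at least $2w$. Approximate majority has polynomial-size depth-three circuits with either type of output gate [1]. For $\mathsf{Small}_N$ the two types differ.

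**Corollary 6.2.** The smallest OR-AND-OR circuit for $\mathsf{Small}_N$ has size $N^{\Theta(\log N)}$. The lower bound persists if the input literals are replaced by ANDs of at most $N^{1/20}$ literals. In contrast, $\mathsf{Small}_N$ has AND-OR-AND circuits of polynomial size.

*Proof.* Take $\theta=1/20$ and $s=\lfloor n/(20\log20)\rfloor$. By Markov's inequality, the circuit accepts $S\sim\mu_{\theta p}$ with probability at least $1/2$. Each gate below the output is a conjunction of DNFs of width at most $N^{1/20}$ that rejects all sets of size at least $K/2$. By Theorem 5.1, either one of these gates has fan-in greater than $N^{s/10}$, or there are at least $\frac12\exp(N^{1/25})$ of them. This proves the lower bound.

For the upper bound, use $\varphi_m$ from Section 3 on four copies of the input set, with $g=1$ and $t=4n+1$. Choose $m$ with $w^4\le t2^{m-3}<2w^4$. By Claim 3.1 and Lemma 3.2, $\varphi_m$ solves $\mathsf{Small}_N$. Expanding its quantifiers gives an OR-AND-OR circuit of size $2^{O(n^2)}$.

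The last statement follows by Ajtai's method [1]. Choose $\rho$ with $(1-\rho)^w=N^{-2}$, and form an AND that contains each negated variable independently with probability $\rho$. It is true with probability at least $N^{-2}$ on inputs of weight at most $w$, and at most $N^{-4}$ on inputs of weight at least $2w$. Take the AND of $N$ independent ORs, each of $N^3$ such gates. On each promised input the error probability is at most $\max(Ne^{-N},N^{-N})<2^{-N}$, so some choice is correct on all of them. ∎

### 6.3 Arthur–Merlin Time

Probabilistic time can be simulated in $\Pi_3$ time with polylogarithmic overhead, relative to every oracle [18]. This fails for Arthur–Merlin time, even though $\mathsf{AM}\subseteq\Pi_2^P$.

**Corollary 6.3.** Relative to some oracle, $\mathsf{AMTIME}(n\,\mathrm{polylog}\,n)\not\subseteq\Pi_3\mathsf{TIME}(o(n^2))$.

*Proof.* For each $n$ divisible by $10$, the oracle encodes a set $S_n\subseteq\{0,1\}^n$ of size at most $w$ or at least $2w$. Let $L=\{1^n:|S_n|\ge2w\}$. The set lower bound protocol of Goldwasser and Sipser [6] distinguishes the two cases using a constant number of pairwise independent hash functions. With affine Toeplitz hash functions it runs in time $n\,\mathrm{polylog}\,n$.

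Consider a $\Sigma_3$ machine with binary branching, clocked at $\delta n^2$ steps, and fix the oracle outside $S_n$. On input $1^n$ it computes an OR of at most $2^{\delta n^2}$ conjunctions, each of at most $2^{\delta n^2}$ DNFs of width at most $\delta n^2$. For a small absolute constant $\delta$ and all large $n$, the first paragraph of the proof of Corollary 6.2 shows that it fails to solve $\mathsf{Small}_N$ on some promised $S_n$. Choose such a set for each machine in turn, at lengths too large for the earlier computations to query, and leave all other $S_n$ empty. Then no such machine decides the complement of $L$ on all sufficiently long inputs. ∎

## 7 Discussion and Perspectives

For black-box audits with a $\Sigma_2^P$ oracle, the quadratic cost of constant-factor approximate counting is inherent. A stronger counter does not remove it, and neither do certificates, call sequences or numbers of copies of $F$ as large as $2^{n/100}$. The proof of Theorem 5.2 locates the cost in certifying that a formula has *few* solutions. What does reduce the number of variables is a third quantifier block in the auditor's query, as the corrected audit of [11] shows. The tradeoff sought in [11] thus exists, but the resource to be traded belongs to the auditor.

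Two questions remain open. The first is the dependence on $\varepsilon$ for factor $1+\varepsilon$. Our lower bound stays at $\Omega(n^2)$ as $\varepsilon$ tends to zero, because the elements of $R$ in Lemma 4.1 are unlikely to be deleted when only an $\varepsilon$ fraction of a set is removed. The second concerns auditors that read the clauses of $F$. Our hard instances are random sparse sets, which have no short description, and our bounds do not apply to such auditors. Any subquadratic polynomial-time $\Sigma_2^P$ audit will have to exploit the succinctness or the structure of the formula.
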